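\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}

\title{The Round Complexity of Superfast Distance-2 and Vertex Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By trying many random colors at once, a graph of large maximum degree $\Delta$ can be colored in $O(\log^* n)$ rounds, at distance 1 or 2. We show that this method is optimal, including its leading constant and its trade-off between colors and rounds.

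Let $k\in\{1,2\}$ and $\log^3 n\le\Delta\le n^{1/(60\log^* n)}$. The randomized \LOCAL{} complexity of distance-$k$ coloring with $C\Delta^k$ colors is $(k\pm o(1))\log^* n$ for every constant $C\ge 40$. For $\log^* n\le C\le\log n$ it is
\[k\,(\log^* n-\log^* C)\pm O(1).\]
In particular, distance-2 coloring with $O(\Delta^2)$ colors needs $(2-o(1))\log^* n$ rounds in this range of degrees. The lower bounds hold on trees, with shared randomness, and for constant success probability. The proof is a round elimination argument that undoes one round of multiple color trials at a time.
\end{abstract}

\section{Introduction}

In the \LOCAL{} model, the $n$ nodes of a graph have unique identifiers and exchange messages of any size with their neighbors in synchronous rounds. In \CONGEST, messages have $O(\log n)$ bits. A \emph{distance-$k$ coloring} gives different colors to any two nodes within distance $k$. The case $k=1$ is vertex coloring. If the maximum degree is $\Delta$, the natural palette size is of order $\Delta^k$.

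Randomized coloring is fastest when the degree is large. The reason is the multi-trial technique of Schneider and Wattenhofer~\cite{SW10}. When only a $1/x$ fraction of the nodes is uncolored, each of them can try about $x$ colors at once, and the uncolored fraction drops to $2^{-\Omega(x)}$. Halld\'orsson and Nolin~\cite{HN21} implemented this in \CONGEST. For degrees slightly above $\log n$ and $k\in\{1,2\}$, they obtain $(1+\epsilon)\Delta^k$ colors in $O(\log^* n)$ rounds. For polylogarithmic degrees and constant $T$, they obtain $\Delta^k\log^{(T)}n$ colors in $O(1)$ rounds, where $\log^{(T)}$ is the $T$-fold logarithm.

They describe the $\log^*$ running time as the best possible. However, the classical $\Omega(\log^* n)$ bound~\cite{Lin92,Nao91} concerns cycles and constant palettes. It vanishes once $\log n$ colors are available, which is always the case for these algorithms. This leaves the question of how many rounds each palette size really requires. The question is less clear still at distance 2, where a common neighbor can coordinate the choices of $\Delta$ competing nodes.

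We answer it for both problems. Let $k\in\{1,2\}$. Our main result (Theorem~\ref{thm:main}) says that $kT$ rounds do not suffice to distance-$k$ color trees with $C\Delta^k$ colors if
\[(C\log^*\Delta)^{2^{22T}}\le\ln^{(T)}\Delta\qquad\text{and}\qquad\Delta^{20T+40}\le n .\]
For $\Delta\ge\log^3n$, the multi-trial technique achieves $C=20\log^{(T)}n$ in the same number of rounds. Thus every $k$ rounds buy one logarithm, and no algorithm does better.

For $\log^3 n\le\Delta\le n^{1/(60\log^* n)}$, this determines the complexity up to an \emph{additive constant} whenever $\log^* n\le C\le\log n$. For constant $C\ge40$, it determines it up to an additive $O(\log^*\log^* n)$ (Corollary~\ref{cor:tight}). In particular, the $O(\log^* n)$-round distance-2 and vertex coloring algorithms of~\cite{HN21} are asymptotically optimal in this range of degrees, and larger messages would not speed them up.

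\subsection{Related Work}

Multiple trials underlie the fastest known algorithms for high-degree graphs. These include $(\Delta+1)$-coloring~\cite{CLP20}, which takes $O(\log^* n)$ rounds for $\Delta\ge\log^{2+\Omega(1)}n$~\cite{HNT21}, and coloring with fewer than $\Delta$ colors~\cite{FHJM26}. Distance-2 coloring with $\Delta^2+1$ colors in \CONGEST{} is studied in~\cite{HKMN20,FHN23}.

The closest lower bound is due to Balliu et al.~\cite{B26}. They show that randomized $O(\Delta)$-coloring needs $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$ rounds. This is much stronger than our bound for small degrees, but it is constant for $\Delta\ge\log n$. Bounds for one or two rounds of deterministic color reduction appear in~\cite{KW06,K26}. Fraigniaud, Magniez and Ziccardi~\cite{FMZ26} show, in a model that covers quantum algorithms, that locality $T$ requires $\log^{(T+1)}\Delta$ colors on rooted trees. Our palettes are larger by a factor of $\Delta$ or $\Delta^2$. We know of no published superconstant \LOCAL{} lower bound for distance-2 coloring with $O(\Delta^2)$ colors and $\Delta\ge\log n$.

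Our proof uses round elimination, and it borrows three ideas. Keeping the outputs whose conditional probability exceeds a threshold is from Brandt et al.~\cite{BFH16}. Khoury and Schild~\cite{KS25} showed, for matchings, that a randomized elimination step need not lose a factor depending on $\Delta$. Relaxing a color to a set of colors with a budget of exceptional edges is from Balliu, Brandt, Kuhn and Olivetti~\cite{BBKO22}, and it also underlies the witness colorings of~\cite{B26}.

We also need to bound the density of locally computed independent sets in regular trees. One round gives at most $1/(\Delta+1)$~\cite{BHR18}, and any number of rounds gives at most $(1+o(1))\ln\Delta/\Delta$~\cite{RV17}. A factor $\ln\Delta$ is too large for our purpose. For $T$ rounds and large $\Delta$, we replace it by $O(\log^*\Delta)^T$.

\section{Intuition and preliminaries}

\subsection{Undoing a round of multiple trials}

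One round of multiple trials turns a failure probability $1/x$ into $2^{-x}$. We aim to reverse this for an arbitrary algorithm: remove one round, and let the inverse failure probability drop by one logarithm. Standard round elimination multiplies the error by a power of $\Delta$ in each step, which we cannot afford.

Consider a node just before its last round. Usually it has few plausible colors, because a local algorithm cannot use any color very densely without creating conflicts. If its neighbors could take all these colors away, this would happen with probability exponentially small in their number, and that is already too often. So the node holds a list of colors that cannot be taken away entirely. This list is its output in the faster algorithm.

Lists of adjacent nodes may overlap. Each node therefore also announces \emph{payments}, which must cover the overlaps and fit in a budget. A list of size $s$ with budget $s^2$ is easy to obtain. We keep the budget polynomially below $s^2$ for long lists. This makes long lists rare, so we can discard them after each step.

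The distance-2 bound does not follow from the distance-1 bound by subdividing edges, since the conflict degree has to be of order $\Delta^2$. The conflict graph then consists of large cliques. A node pays a clique once, and this payment is reused against all its members. The main additional task is to show that long lists are rare even so. We treat both problems together, as vertex coloring is the case of cliques of size two.

\subsection{Tools and notation}

We write $\log$ for the binary logarithm, $\bbN=\{0,1,\dots\}$, and $[q]=\{1,\dots,q\}$. The number of applications of $\log$ that bring $x$ to at most 1 is $\log^*x$.

\begin{definition}[Clique tree]
Let $2\le D\le\Delta$. The nodes of the \emph{clique tree} $H$ are the elements of the free product of $\Delta$ cyclic groups of order $D$. Its \emph{cliques of type $a\in[\Delta]$} are the left cosets of the $a$-th factor. Two nodes are adjacent if they share a clique.
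\end{definition}

So every node lies in one clique of each type, every clique has $D$ members, and the incidence graph of nodes and cliques is a tree. The degree of $H$ is $N=\Delta(D-1)$.

The nodes hold independent, identically distributed seeds from a finite set. The \emph{view} $\cB_t(v)$ consists of the seeds within distance $t$ of $v$. The view of a clique is $\cE_t(K)=\bigcup_{u\in K}\cB_t(u)$. A family $(X_v)$ is \emph{$t$-local} if $X_v$ is a fixed function of $\cB_t(v)$, where views are identified by left multiplication. It is \emph{local} if it is $t$-local for some $t$. A family $(X_{v,K})$ is regarded as one vector per node, indexed by type. For variables $Z_K$ attached to cliques, let $\avg(Z)=\frac1D\sum_{K\ni v}\E Z_K$. The tree structure and symmetry give three facts.
\begin{itemize}
\item[(F1)] Given $\cB_t(v)$, the $\Delta$ views $\cE_t(K)$ with $K\ni v$ are independent. Together they form $\cB_{t+1}(v)$.
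\item[(F2)] Given $\cE_t(K)$, the $D$ views $\cB_{t+1}(u)$ with $u\in K$ are independent.
\item[(F3)] If $X$ is local, then $\avg(\sum_{u\in K}X_{u,K})=\sum_{K\ni v}\E X_{v,K}$.
\end{itemize}

We use two standard properties of relative entropy, measured in nats. If $P=\prod_aP_a$ and $Q$ has marginals $Q_a$, then $\sum_a\KL(Q_a\|P_a)\le\KL(Q\|P)$, with equality if $Q$ is a product. Also, for every event $A$,
\begin{equation}\label{eq:kl}
Q(A)\ln(1/P(A))\le\KL(Q\|P)+\ln2 .
\end{equation}
We also use the minimax theorem~\cite{Sion58}: if $\cX,\cQ$ are nonempty compact convex sets in Euclidean spaces, and $G$ is continuous, convex in $x$ and affine in $Q$, then $\min_x\max_QG=\max_Q\min_xG$.

The next lemma says that few coordinates can change the probability of an event by much.

\begin{lemma}\label{lem:influence}
Let $Z_1,\dots,Z_\Delta$ be independent, and let $f\in[0,1]$ be a function of them with $g=\E f>0$. Let $h_a=\E[f\mid Z_a]$.
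\begin{itemize}
\item[(a)] $\sum_a\Pr[h_a\le g/2]\le8\ln(1/g)$.
\item[(b)] If $\lambda\ge e^2$, then $\sum_a\E[f\,\one\{h_a>\lambda g\}]\le2g\ln(1/g)/\ln\lambda$.
\item[(c)] Suppose every outcome marks at most $b$ indices, and let $f_a=f\,\one\{a\text{ is unmarked}\}$. Then $\sum_a\Pr\big[\E[f_a\mid Z_a]\le g/4\big]\le8\ln(1/g)+4b$.
\end{itemize}
\end{lemma}
\begin{proof}
The measure with density $f/g$ has relative entropy at most $\ln(1/g)$, and its marginals have densities $h_a/g$. Hence $\sum_a\E\,\omega(h_a/g)\le\ln(1/g)$, where $\omega(\rho)=\rho\ln\rho-\rho+1\ge0$. Parts (a) and (b) follow because $\omega(\rho)\ge1/8$ for $\rho\le1/2$, and $\omega(\rho)\ge\frac12\rho\ln\lambda$ for $\rho>\lambda$.

The event in (c) implies $h_a\le g/2$ or $\E[f-f_a\mid Z_a]\ge g/4$. Since $\sum_a\E[f-f_a]\le bg$, Markov's inequality bounds the total probability of the second alternative by $4b$.
\end{proof}

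\paragraph{Parameters.} Throughout Sections~\ref{sec:density} and~\ref{sec:elim}, we fix $T\ge1$ and a palette size $q\ge N$, and put
\[\beta=32(\log^*N+1),\quad\Gamma=8\beta^Tq/N,\quad\gamma=4^{-(T+4)},\quad L_*=(2^{100T^3}\Gamma)^{1/\gamma}.\]
We assume that
\begin{equation}\label{eq:standing}
\Delta\ge\exp^{(T)}(L_*^5).
\end{equation}
Then $T\le\log^*\Delta$ and $\ln\Delta\ge2^{100}\Gamma$. It follows that
\[\Gamma\le\Delta^{1/100},\qquad q\le\Delta^3,\qquad(\ln N)^T\le\sqrt\Delta,\qquad\Delta^{1/(10T)}\ge e^2 .\]

\section{The density of locally chosen lists}\label{sec:density}

This section develops our main tool: a local rule that uses colors densely must create conflicts.

\subsection{Conflicts on a single color}

For a local $f$ with values in $[0,1]$, define its \emph{density} and its \emph{conflict} by
\[\alpha(f)=\E f_v,\qquad\Phi(f)=\sum_{K\ni v}\E\Big[f_v\min\Big\{1,\sum_{u\in K\setminus\{v\}}f_u\Big\}\Big].\]
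If $f$ indicates the holders of a color, then $\Phi$ counts the cliques in which a holder meets another holder.

\begin{theorem}\label{thm:density}
Every $T$-local $f$ with values in $[0,1]$ and density $\alpha$ satisfies
\[\alpha\min\{N\alpha,\sqrt\Delta\}\le2\beta^T(\Phi(f)+\alpha).\]
\end{theorem}

We compare $f$ with its conditional expectation one round earlier. The marks in the next lemma are needed only in Section~\ref{sec:elim}.

\begin{lemma}\label{lem:decouple}
Let $t\ge1$ and let $f\in[0,1]$ be $t$-local. Let each node mark at most $b$ of its cliques by a $t$-local rule, and put $f_{v,K}=f_v\one\{v\text{ does not mark }K\}$. Define $\Phi^\circ(f)$ like $\Phi(f)$, using $f_{u,K}$ in place of $f_u$ inside each clique $K$. Suppose that $g_v=\E[f_v\mid\cB_{t-1}(v)]$ takes values in $\{0\}\cup[e^{-y},z]$, where $0<z\le1$ and $y\ge0$. Then
\[z^2\Phi(g/z)\le32\,\Phi^\circ(f)+24z(y+b)\,\alpha(f).\]
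\end{lemma}
\begin{proof}
For $x\in[0,z]^K$, let $\psi_z(x)=\sum_vx_v\min\{z,\sum_{u\ne v}x_u\}$. By (F3), $z^2\Phi(g/z)=\avg(\psi_z(g))$.

Setting one coordinate $x_w$ to zero lowers $\psi_z$ by at most $3zx_w$. Indeed, the term of $w$ is at most $zx_w$. The term of $v\ne w$ drops by at most $x_vx_w$, and only if $\sum_{u\ne v,w}x_u<z$. If such a $v$ exists, then $\sum_{u\ne w}x_u<2z$.

Let $h_v=\E[f_{v,K}\mid\cE_{t-1}(K)]$. Call $v$ \emph{blocked} in $K$ if $h_v<g_v/4$. Zeroing the blocked coordinates gives
\[\psi_z(g)\le16\,\psi_1(h)+3z\sum_{v\text{ blocked in }K}g_v .\]
Independent variables $F_u\in[0,1]$ with means $h_u$ satisfy
\[\E\min\Big\{1,\sum F_u\Big\}\ge1-\prod(1-h_u)\ge\tfrac12\min\Big\{1,\sum h_u\Big\}.\]
So (F2) gives $\avg(\psi_1(h))\le2\Phi^\circ(f)$. Given a view $\cB_{t-1}(v)$ with $g_v>0$, the node $v$ is blocked in at most $8y+4b$ cliques in expectation, by (F1) and Lemma~\ref{lem:influence}(c). Now apply $\avg$ and (F3).
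\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We show by induction on $t$ that a $t$-local $f$ with $N\alpha\le\Delta/(\ln N)^t$ satisfies $N\alpha^2\le2\beta^t(\Phi(f)+\alpha)$. For $t=0$, the values $f_u$ are independent and $(D-1)\alpha\le1$. Hence $\Phi(f)\ge N\alpha^2/2$.

For $t\ge1$, let $g_v=\E[f_v\mid\cB_{t-1}(v)]$. Put $a_0=N$ and $a_{j+1}=\max\{1,\ln a_j\}$, until $a_J=1$. Then $J\le\log^*N$. For $j<J$, let $f^j,g^j$ be $f,g$ multiplied by the indicator of $g\in(1/a_j,1/a_{j+1}]$, and let $\alpha_j$ be their common density. The rest of $f$ has density $\alpha_J\le1/N$, so $N\alpha_J^2\le\alpha_J$.

Fix $j<J$ and put $z=1/a_{j+1}\ge1/\ln N$. The induction hypothesis applies to $g^j/z$. Lemma~\ref{lem:decouple} with $y=1/z$ and $b=0$ then gives
\[N\alpha_j^2\le2\beta^{t-1}\big(z^2\Phi(g^j/z)+z\alpha_j\big)\le64\beta^{t-1}\big(\Phi(f^j)+\alpha_j\big).\]
Since $\alpha^2\le(J+1)\sum_j\alpha_j^2$ and $\sum_j\Phi(f^j)\le\Phi(f)$, the induction is complete.

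This proves the theorem when $N\alpha\le\sqrt\Delta$. Otherwise, apply that case to $\zeta f$ with $\zeta=\sqrt\Delta/(N\alpha)$, and use $\Phi(\zeta f)\le\zeta\Phi(f)$.
\end{proof}

\begin{corollary}\label{cor:sum}
Let $f^1,\dots,f^q\in[0,1]$ be $T$-local, with total density $m\le\sqrt\Delta$. Then $m^2\le\Gamma\,(m+\sum_c\Phi(f^c))$.
\end{corollary}
\begin{proof}
The functions of density at least $m/(2q)$ have total density at least $m/2$. Summing Theorem~\ref{thm:density} gives $\frac m2\cdot\frac{Nm}{2q}\le2\beta^T(m+\sum_c\Phi(f^c))$.
\end{proof}

\subsection{Long lists with small budgets are rare}

Suppose each node holds a list $S_v\subseteq[q]$ and pays an integer $Y_{v,K}\ge0$ to each of its cliques. A pair of distinct nodes $u,v\in K$ is \emph{uncovered} if $|S_u\cap S_v|>Y_{u,K}+Y_{v,K}$. Let $\nu_K$ be the largest number of disjoint uncovered pairs in $K$.

\begin{theorem}\label{thm:rare}
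Let $S_v$ be $T$-local, and either empty or of size $s\le\Delta^{1/100}$. Put $\mu=\Pr[S_v\ne\emptyset]$. Let $Y$ be local, with $\sum_{K\ni v}\E Y_{v,K}\le\mu b$ for some $b\ge1$. Then
\[\mu\le\avg(\nu)+2000\,T^2\Gamma\sqrt b/s .\]
\end{theorem}

The difficulty is that a payment of 1 can cover $s$ conflicts, each with a different member of the clique. We show that such clusters arise only when the clique strongly influences the lists, and that few cliques can do so.

Let $\lambda=\Delta^{1/(10T)}$. A clique $K\ni v$ \emph{steers} a $T$-local event $A_v$ if, for some $0\le j<T$,
\[\Pr[A_v\mid\cE_j(K)]>\lambda\Pr[A_v\mid\cB_j(v)].\]

\begin{lemma}\label{lem:steer}
(a) Every $T$-local event $A_v$ satisfies
\[\sum_{K\ni v}\Pr[A_v\text{ occurs and }K\text{ steers it}]\le20T^2(7\Pr[A_v]+\Delta^{-7}).\]
(b) Take three $T$-local events at distinct members of $K$. The probability that all occur and $K$ steers none is at most $\Delta^{0.3}$ times the product of their probabilities.
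\end{lemma}
\begin{proof}
(a) Let $\alpha=\Pr[A_v]$. For each $j$, condition on $\cB_j(v)$ and apply Lemma~\ref{lem:influence}(b) to $\Pr[A_v\mid\cB_{j+1}(v)]$. By concavity of $x\ln(1/x)$, the sum is at most $2T\alpha\ln(1/\alpha)/\ln\lambda$. Now use $\alpha\ln(1/\alpha)\le7\alpha\ln\Delta+\Delta^{-7}$.

(b) Let $G_j$ be the product of the three conditional probabilities, each given the view $\cB_j$ of its own node. Let $U_j$ indicate that no steering happens at levels below $j$. The view $\cE_j(K)$ determines $U_{j+1}$. By (F2), $\E[G_{j+1}\mid\cE_j(K)]$ is the product of the three probabilities given $\cE_j(K)$. Hence $\E[U_{j+1}G_{j+1}]\le\lambda^3\E[U_jG_j]$. The probability in question is $\E[U_TG_T]\le\lambda^{3T}\E G_0$, and the factors of $G_0$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Suppose the bound fails. Then $\avg(\nu)\le\mu$, $\mu s\ge1$ and $b\le s^2$. Let $\alpha_c$ and $\Phi_c$ be the density and conflict of $\one\{c\in S_v\}$. Thus $\sum_c\alpha_c=\mu s$.

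\emph{Counting inside a clique.} Fix $K$, a set $A$ of colors, and subsets $R_v\subseteq S_v\cap A$ for $v\in K$. Write $Y_v=Y_{v,K}$. Let $\sigma_v$ count the pairs $(c,c')\in S_v^2$ such that $c\in R_u$ and $c'\in R_w$ for some distinct $u,w\in K\setminus\{v\}$. We claim that the number of pairs $(v,c)$, where $c\in S_v\cap A$ is also held by another member of $K$, is at most
\begin{equation}\label{eq:count}
4s\nu_K+2\sum_{v\in K}\Big(|(S_v\cap A)\setminus R_v|+\min\big\{sY_v,\ 2Y_v+\sqrt{\sigma_vY_v}\big\}\Big).
\end{equation}
Let $V_0$ be the $2\nu_K$ endpoints of a maximum matching of uncovered pairs. Call a holder $v$ of $c$ \emph{regular} if $v\notin V_0$ and $c\in R_v$. A color with $h\ge2$ holders contributes $h\le2(h-1)$. We therefore exempt one holder and charge 2 to each of the others. If there are regular holders, we exempt one of them with the least payment.

Irregular holders are charged at most $2s\nu_K+\sum_v|(S_v\cap A)\setminus R_v|$ times. Suppose $v$ is charged $n_v$ times as a regular holder. For each of these colors, the exempt holder $u$ satisfies $|S_u\cap S_v|\le Y_u+Y_v\le2Y_v$. So $n_v=0$ if $Y_v=0$. Moreover, each $u$ accounts for at most $2Y_v$ of these colors, so $\sigma_v\ge n_v(n_v-2Y_v)$. Thus $n_v\le\min\{s,2Y_v+\sqrt{\sigma_v}\}$, and \eqref{eq:count} follows.

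\emph{Removing dense colors.} Take $A=[q]$ and $R_v=S_v$ in \eqref{eq:count}, and apply $\avg$. This gives $\sum_c\Phi_c\le6\mu sb$. By Theorem~\ref{thm:density}, the colors with $\alpha_c>\Delta^{0.1}/N$ have total density at most $14\beta^Tb\,\mu s/\Delta^{0.1}\le\mu s/2$. From now on, $A$ is the set of the other colors.

\emph{Removing steered colors.} Let $R_{v,K}$ be the set of $c\in S_v\cap A$ for which $K$ does not steer the event $\{c\in S_v\}$. By Lemma~\ref{lem:steer}(a) and $q\le\Delta^3$,
\[\sum_{K\ni v}\E|(S_v\cap A)\setminus R_{v,K}|\le160T^2\mu s .\]
Likewise, the pairs for which $K$ steers $\{c,c'\in S_v\}$ contribute at most $160T^2\mu s^2$ to $\sum_{K\ni v}\E\sigma_{v,K}$. By Lemma~\ref{lem:steer}(b), summed over $K,u,w,c,c'$, the remaining pairs contribute at most
\[\Delta(D-1)^2\cdot\Delta^{0.3}\cdot(\Delta^{0.1}/N)^2\cdot\mu s^2\le\mu s^2 .\]
By Cauchy--Schwarz, $\sum_{K\ni v}\E\sqrt{\sigma_{v,K}Y_{v,K}}\le13T\mu s\sqrt b$. Now \eqref{eq:count} and $b\le s\sqrt b$ give $\sum_{c\in A}\Phi_c\le354T^2\mu s\sqrt b$. Corollary~\ref{cor:sum} yields $(\mu s/2)^2\le355T^2\Gamma\mu s\sqrt b$. So $\mu\le1420T^2\Gamma\sqrt b/s$, a contradiction.
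\end{proof}

\section{Coloring the clique tree}\label{sec:elim}

We now prove the lower bound on $H$. Section~\ref{sec:apps} transfers it to finite networks.

\begin{theorem}\label{thm:tree}
Assume \eqref{eq:standing}. In every $T$-local assignment of colors from $[q]$ to the nodes of $H$, the expected number of neighbors that share the color of a given node is at least $1/\exp^{(T)}(L_*^5)$.
\end{theorem}

\subsection{Lists with payments}

After $r$ elimination steps, lists are grouped into \emph{classes} $i=(\ell_1,\dots,\ell_r)\in\bbN^r$. Put $|i|=\sum_j\ell_j$ and $W_i=\prod_j2(\ell_j+1)^3$. Each class has an integer \emph{size} $s_i$ and \emph{budget} $b_i$. The empty class has size and budget 1. For $i'=(i,\ell)$, let
\[s_{i'}=\Big\lceil\frac{2^\ell s_i}{2W_{i'}}\Big\rceil,\qquad b_{i'}=128\,W_{i'}\,b_i\,2^\ell\min\{2^\ell,s_i\}.\]
By induction, $s_i\le2^{|i|}$ and $s_i\le b_i$.

\begin{lemma}\label{lem:classes}
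Let $1\le r\le T\le U$. At most $2^{13TU}$ classes $i\in\bbN^r$ have $|i|\le U$, and each of them has $b_i\le2^{13TU}$. The other classes in $\bbN^r$ satisfy
\[\sum_{|i|>U}\sqrt{b_i}/s_i\le2^{81T^3-U/2^{T+2}}.\]
\end{lemma}
\begin{proof}
At most $(U+1)^T$ classes have $|i|\le U$. They satisfy $W_i\le2^T8^U$ and $b_i\le(128W_i)^r4^{|i|}\le2^{13TU}$.

Let $\rho_i=b_i/s_i^2$. The definitions give $\rho_{i'}\le512W_{i'}^3\,\rho_i\,2^{-\max\{0,\ell-|i|\}}$. For every $j\ge0$,
\[|i|/2^j+\max\{0,\ell-|i|\}\ge\max\{|i|,\ell\}/2^j\ge|i'|/2^{j+1}.\]
By induction, $\rho_i\le(8W_i)^{3r}2^{-|i|/2^r}$ for $i\in\bbN^r$. Put $z=2^{-1/2^{r+2}}$, so that $1-z\ge2^{-(r+3)}$. Since $\sum_\ell(\ell+1)^mz^\ell\le m!/(1-z)^{m+1}$, the sum is at most
\[z^U\sum_i(8W_i)^{3r}z^{|i|}\le z^U8^{3r}\Big(2^{3r}(9r)!\,2^{(r+3)(9r+1)}\Big)^r\le z^U2^{81r^3}.\qedhere\]
\end{proof}

\begin{definition}[Solutions]
Let $I\subseteq\bbN^r$ be finite and nonempty, and let $s=\max_{i\in I}s_i$. Consider a $(T-r)$-local rule in which each node either abstains or outputs
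\begin{itemize}
\item a class $i\in I$ and a list $S_v\subseteq[q]$ of size $s_i$, and
\item payments $p_{v,K}\in\bbN$ with $\sum_{K\ni v}p_{v,K}\le b_i$.
\end{itemize}
A pair of distinct nodes $u,v\in K$ is \emph{violated} if they have the same class and $|S_u\cap S_v|>p_{u,K}+p_{v,K}$. The \emph{error} $\eps$ is the $\avg$ of the largest number of disjoint violated pairs in a clique. The rule is an \emph{$(r,L)$-solution} if
\[|I|\le L,\qquad\max_{i\in I}b_i\le L,\qquad\Pr[v\text{ abstains}]\le L^{-\gamma},\qquad\eps\le L^{-100s}.\]
\end{definition}

We count disjoint pairs so that one bad member of a clique causes one error rather than $D-1$.

\begin{lemma}\label{lem:zero}
There is no $(T,L_*)$-solution.
\end{lemma}
\begin{proof}
Write $L=L_*$. Such a solution is 0-local, so its outputs are independent. Some class $i$ has probability at least $1/(2L)$. Let $z_{a,c}$ be the probability that a node has class $i$, has $\min S_v=c$, and pays nothing to its clique of type $a$. Then $\sum_{a,c}z_{a,c}\ge(\Delta-L)/(2L)\ge\Delta/(4L)$. The terms with $z_{a,c}\ge1/(8Lq)$ therefore sum to at least $\Delta/(8L)$.

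In a clique of type $a$, any $h\ge2$ such nodes with the same $c$ contain at least $h/3$ disjoint violated pairs. Hence
\[\eps\ge\frac16\sum_{a,c}z_{a,c}\min\{1,(D-1)z_{a,c}\}\ge\frac N{384L^2q}\ge\frac1{384L^3}>L^{-100}.\qedhere\]
\end{proof}

\subsection{Eliminating one round}

\begin{lemma}\label{lem:elim}
Let $r<T$, $L'\ge L_*$ and $L=\exp(L'^4)$. Suppose $L^{2000}\le\Delta$. If there is an $(r,L)$-solution, then there is an $(r+1,L')$-solution.
\end{lemma}

\begin{proof}
Let $t=T-r$. We abbreviate $\cB_v=\cB_{t-1}(v)$ and $\cE_K=\cE_{t-1}(K)$. All choices below are made by fixed rules, so they are local.

\medskip\noindent\textbf{Step 1: the output list is usually predictable.}
Let $g_v(i,c)$ be the probability, given $\cB_v$, that $v$ has class $i$ and $c\in S_v$. Call $(i,c)$ \emph{frequent} if $g_v(i,c)>L^{-12}$. At most $L^{13}$ pairs are frequent. We claim that
\begin{equation}\label{eq:infrequent}
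\sum_{i,c}\E\big[g_v(i,c)\,\one\{g_v(i,c)\le L^{-12}\}\big]\le L^{-2}.
\end{equation}
Values up to $\Delta^{-4}$ contribute at most $L/\Delta$. For the others, put $a_0=\Delta^4$ and $a_{j+1}=\max\{L^{12},\ln^2a_j\}$, until $L^{12}$ is reached. This takes at most $2\log^*\Delta+2\le L$ steps.

Fix $i$ and $j$, and put $z=1/a_{j+1}$. Let $f^c$ indicate that $v$ has class $i$, that $c\in S_v$, and that $g_v(i,c)\in(1/a_j,z]$. Let $g^c=\E[f^c\mid\cB_v]$ and $m=\sum_c\alpha(f^c)\le L$. Let each node mark the cliques to which it pays a positive amount.

In a clique, the class-$i$ holders of $c$ that pay nothing are pairwise violated. So all but at most one of them are endpoints of a fixed maximum matching of violated pairs. This gives $\sum_c\Phi^\circ(f^c)\le4L\eps$.

Apply Lemma~\ref{lem:decouple} with $y=b=z^{-1/2}$. Since $m/z\le\sqrt\Delta$, we may also apply Corollary~\ref{cor:sum} to the functions $g^c/z$. Together they give
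\[m^2\le\Gamma\,(128L\eps+49\sqrt z\,m)\le128L^2\eps+49L^{-5}m .\]
Thus $m\le50L^{-5}$. Summing over at most $L^2$ pairs $(i,j)$ proves \eqref{eq:infrequent}.

Put $\theta=L^{-16s}$. Call $(i,S)$ \emph{likely} if $(i,c)$ is frequent for all $c\in S$, and $v$ outputs $(i,S)$ with probability at least $\theta$ given $\cB_v$. At most $L^{14s}$ pairs $(i,S)$ satisfy the first condition. So $v$ outputs an unlikely pair with probability at most $2L^{-2}$.

\medskip\noindent\textbf{Step 2: prices.}
Put $\tau=\theta^3$. For $|S|=s_i$, the \emph{price} $\pi_{v,K}(i,S)$ is the least $p\in\{0,\dots,s_i-1\}$ such that
\[\Pr[v\text{ outputs }(i,S)\text{ and }p_{v,K}\le p\mid\cE_K]\ge\tau .\]
If there is no such $p$, the price is $s_i$. Prices are functions of $\cE_K$.

Call a pair $u,v\in K$ \emph{sound} if it is violated with probability less than $\tau^2$ given $\cE_K$. Every sound pair satisfies
\begin{equation}\label{eq:prices}
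\pi_{u,K}(i,S)+\pi_{v,K}(i,S')\ge|S\cap S'|\quad\text{for all }i,S,S'.
\end{equation}
This is clear if one price is $s_i$. Otherwise, by (F2), the two defining events occur together with probability at least $\tau^2$, so they cannot force a violation.

Let $\bar\nu_K$ be the largest number of disjoint unsound pairs in $K$. Given $\cE_K$, at least $\tau^2\bar\nu_K$ of these pairs are violated in expectation. Hence
\begin{equation}\label{eq:unsound}
\avg(\bar\nu)\le\eps/\tau^2\le L^{-4}.
\end{equation}

Call $v$ \emph{successful} if it outputs a likely pair $(i,S)$ with $\sum_{K\ni v}\pi_{v,K}(i,S)\le b_i$. Fix $\cB_v$ and a likely pair $(i,S)$. If its price in $K$ is positive, then $v$ outputs it with $p_{v,K}=0$ with probability below $\tau\le\theta/4$, given $\cE_K$. By Lemma~\ref{lem:influence}(c), the expected number of such cliques is at most $8\ln(1/\theta)+4L$. In each of them, $v$ outputs $(i,S)$ and pays less than the price with conditional probability below $\tau$.

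There are at most $1/\theta$ likely pairs. So $v$ outputs a likely pair and pays less than one of its prices with probability at most $\theta^2(8\ln(1/\theta)+4L)\le L^{-2}$. In total, $v$ is unsuccessful with probability at most $L^{-\gamma}+3L^{-2}\le2L^{-\gamma}$.

Call the view $\cB_v$ \emph{safe} if, given this view, $v$ is unsuccessful with probability at most $L^{-\gamma/2}$. By Markov's inequality, the view is unsafe with probability at most $2L^{-\gamma/2}$.

\medskip\noindent\textbf{Step 3: prices of fractional lists.}
For $x\in[0,1]^q$, define
\[\varphi^i_{v,K}(x)=\min_w\Big\{\sum_Sw(S)\,\pi_{v,K}(i,S)+\Big\|\Big(x-\sum_Sw(S)\one_S\Big)_+\Big\|_1\Big\}.\]
Here $w$ ranges over nonnegative weights of total at most 1 on the sets of size $s_i$. This function is nonnegative, continuous, convex and nondecreasing in $x$. We claim that every sound pair satisfies, for all $A,A'\subseteq[q]$ and $0<\xi\le1$,
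\begin{equation}\label{eq:fractional}
\varphi^i_{u,K}(\xi\one_A)+\varphi^i_{v,K}(\xi\one_{A'})\ge\xi\max\{\xi,1/s_i\}\,|A\cap A'| .
\end{equation}
Let $w,w'$ be optimal weights, let $y,y'\in[0,1]^q$ be the resulting mixtures, and let $e,e'$ be the two $\ell_1$ terms. Then $\xi^2|A\cap A'|\le\langle y,y'\rangle+e+e'$. By \eqref{eq:prices}, $\langle y,y'\rangle=\sum_{S,S'}w(S)w'(S')|S\cap S'|$ is at most the sum of the two weighted prices. This gives the bound with $\xi^2$.

For the other bound, let $Z_u$ be the set of colors that lie in no class-$i$ list of price 0 for $u$, and define $Z_v$ likewise. By \eqref{eq:prices}, $Z_u\cup Z_v=[q]$. A list that meets $Z_u$ has price at least 1 and only $s_i$ colors. So $\xi|A\cap Z_u|\le s_i\,\varphi^i_{u,K}(\xi\one_A)$. Adding the same inequality for $v$ proves \eqref{eq:fractional}.

\medskip\noindent\textbf{Step 4: one fractional list survives all moderate perturbations.}
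Fix a safe view $\cB_v$, and let $P_K$ be the conditional law of $\cE_K$. Put $\Lambda=L'^3$. Let $\cQ$ be the compact convex set of tuples $Q=(Q_K)_{K\ni v}$ with $\sum_K\KL(Q_K\|P_K)\le\Lambda$. By (F1), we may also regard $Q$ as a product law for $\cB_t(v)$. The prices, and the meaning of ``successful'', stay as defined above. Since $\frac\gamma2\ln L\ge4\Lambda$, inequality \eqref{eq:kl} shows that $v$ is successful with probability at least $1/2$ under every $Q\in\cQ$.

Let $\cX$ be the set of $x\in[0,1]^{I\times[q]}$ that are supported on frequent pairs and satisfy $\frac12\le\sum_i\|x_i\|_1/s_i\le1$. Define
\[G(x,Q)=\sum_i\frac1{b_i}\sum_{K\ni v}\E_Q\,\varphi^i_{v,K}(x_i/2)-\sum_{i,c}\frac{x_i(c)}{s_i}\Big(1+4\ln\frac1{x_i(c)}\Big),\]
with $0\ln(1/0)=0$. This function is continuous, convex in $x$, and affine in the tuple $Q$.

Given $Q$, let $x_i(c)$ be the $Q$-probability that $v$ is successful, has class $i$, and has $c\in S_v$. Then $x\in\cX$. Let $h_{i,K}(c)$ be the same probability conditioned on $\cE_K$. In the definition of $\varphi^i_{v,K}(x_i/2)$, take $w(S)$ to be the $Q$-probability, given $\cE_K$, that $v$ is successful with output $(i,S)$. The prices of a successful output sum to at most $b_i$. Lemma~\ref{lem:influence}(a), applied under $Q$, therefore gives
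\begin{align*}
\sum_K\E_Q\,\varphi^i_{v,K}(x_i/2)&\le\frac{b_i\|x_i\|_1}{s_i}+\sum_c\frac{x_i(c)}2\sum_KQ\Big[h_{i,K}(c)\le\frac{x_i(c)}2\Big]\\
&\le\frac{b_i\|x_i\|_1}{s_i}+4\sum_cx_i(c)\ln\frac1{x_i(c)} .
\end{align*}
As $b_i\ge s_i$, we get $G(x,Q)\le0$. By the minimax theorem, a single $x\in\cX$ satisfies $G(x,Q)\le0$ for all $Q\in\cQ$. Fix such an $x$.

\medskip\noindent\textbf{Step 5: extracting a list.}
Let $A_{i,\ell}=\{c:2^{-\ell-1}<x_i(c)\le2^{-\ell}\}$ and $m_{i,\ell}=\sum_{c\in A_{i,\ell}}x_i(c)/s_i\le1$. Choose $i'=(i,\ell)$ to maximize $m_{i,\ell}W_{(i,\ell)}$, and let $\Theta\le W_{i'}$ be the maximum. Summing over all pairs $(j,h)\in I\times\bbN$, we have
\[\sum_{j,h}\frac{h+1}{W_{(j,h)}}\le\Big(\frac{\pi^2}{12}\Big)^{r+1}\le1,\qquad\text{hence}\qquad\frac12\le\sum_{j,h}(h+1)\,m_{j,h}\le\Theta .\]
The subtracted term of $G$ is at most $4\sum_{j,h}(h+1)m_{j,h}\le4W_{i'}$. Also, $|A_{i,\ell}|\ge2^\ell s_im_{i,\ell}\ge2^\ell s_i/(2W_{i'})$. So we can pick $S'_v\subseteq A_{i,\ell}$ of size $s_{i'}$. Its colors are frequent, and thus $s_{i'}\le L^{13}\le\Delta^{1/100}$.

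We call $(i',S'_v)$ the \emph{provisional output} of $v$. It depends only on $\cB_v$. Put $\xi=2^{-\ell-2}$, so that $\xi\one_{S'_v}\le x_i/2$, and let
\[Y_{v,K}=\bigg\lfloor\frac{2\,\varphi^i_{v,K}(\xi\one_{S'_v})}{\xi\max\{\xi,1/s_i\}}\bigg\rfloor .\]
This is a function of $\cE_K$. From $G(x,Q)\le0$ we obtain
\begin{equation}\label{eq:budget}
\sum_{K\ni v}\E_QY_{v,K}\le2\cdot4W_{i'}b_i\cdot16\cdot2^\ell\min\{2^\ell,s_i\}=b_{i'}\quad\text{for all }Q\in\cQ .
\end{equation}
If $y,y'\ge0$ and $y+y'\ge h$ for an integer $h$, then $\lfloor2y\rfloor+\lfloor2y'\rfloor\ge h$. So, by \eqref{eq:fractional}, every sound pair with the same provisional class satisfies
\begin{equation}\label{eq:cover}
|S'_u\cap S'_v|\le Y_{u,K}+Y_{v,K}.
\end{equation}

\medskip\noindent\textbf{Step 6: discarding large classes.}
Put $U=\log L'/(13T)\ge T$ and $I'=\{i'\in\bbN^{r+1}:|i'|\le U\}$. By Lemma~\ref{lem:classes}, $|I'|\le L'$ and all budgets in $I'$ are at most $L'$. In the new solution, a node abstains if its view is unsafe or its provisional class is outside $I'$. Otherwise it keeps its provisional output.

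For each provisional class $i'$ that occurs, apply Theorem~\ref{thm:rare} to $S'$ and $Y$, giving all other nodes empty lists and zero payments. Its budget hypothesis is \eqref{eq:budget} with $Q=P$. By \eqref{eq:cover}, uncovered pairs are unsound. Matchings for different classes are disjoint, so the terms $\avg(\nu)$ sum to at most $\avg(\bar\nu)$. By \eqref{eq:unsound} and Lemma~\ref{lem:classes}, a node abstains with probability at most
\[2L^{-\gamma/2}+L^{-4}+2000T^2\Gamma\,2^{81T^3-U/2^{T+2}}\le3e^{-4\Lambda}+2^{94T^3}\Gamma L'^{-2\gamma}\le L'^{-\gamma}.\]
The last step uses $L'^{\gamma}\ge2^{100T^3}\Gamma$.

\medskip\noindent\textbf{Step 7: fixing the payments in advance.}
It remains to replace $Y_{v,K}$ by a function of $\cB_v$. Fix the view of a node that does not abstain. Write $b'=b_{i'}\le L'$ and $\eta=\exp(-L'^2/2)$, so that $(b'+1)\ln(1/\eta)\le\Lambda$. Let $p'_{v,K}$ be the largest integer $p$ with $P_K[Y_{v,K}\ge p]\ge\eta$.

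These payments respect the budget. Otherwise, some set of at most $b'+1$ cliques has total payment above $b'$. Conditioning each of them on $Y_{v,K}\ge p'_{v,K}$ gives a member of $\cQ$ that contradicts \eqref{eq:budget}.

Next, let $e_K=P_K[Y_{v,K}>p'_{v,K}]<\eta$. We claim that $\sum_Ke_K\le(b'+1)\eta$. Otherwise, $\zeta=(b'+1)/\sum_Ke_K$ is less than $1/\eta$. It exceeds 1, by \eqref{eq:budget} with $Q=P$. Define $Q_K$ by multiplying $P_K$ by $\zeta$ on the event $Y_{v,K}>p'_{v,K}$ and scaling it down elsewhere. The total relative entropy is at most $\sum_K\zeta e_K\ln\zeta\le\Lambda$. But $\sum_K\E_QY_{v,K}\ge b'+1$, which again contradicts \eqref{eq:budget}.

By \eqref{eq:cover}, a violated pair of the new solution is unsound or has a member with $Y_{v,K}>p'_{v,K}$. By \eqref{eq:unsound} and (F3), the new error is at most $L^{-4}+2L'\eta\le L'^{-100L'}$. All sizes in $I'$ are at most $L'$, so we have an $(r+1,L')$-solution.
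\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $L_T=L_*$ and $L_r=\exp(L_{r+1}^4)$. Since $2000L^4\le L^5$ for $L\ge L_*$, induction gives $L_0^{2000}\le\exp^{(T)}(L_*^5)\le\Delta$.

Suppose a coloring violates the theorem. Let each node output the empty class, the list consisting of its color, and zero payments. The error is at most the expected number of equally colored neighbors, which is below $L_0^{-100}$. So this is a $(0,L_0)$-solution. Applying Lemma~\ref{lem:elim} $T$ times gives a $(T,L_*)$-solution, contrary to Lemma~\ref{lem:zero}.
\end{proof}

\section{Distance-2 and vertex coloring}\label{sec:apps}

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
Let $k\in\{1,2\}$, $T\ge1$, $C\ge1$ and $\Delta\ge3$. Suppose that
\[(C\log^*\Delta)^{2^{22T}}\le\ln^{(T)}\Delta\qquad\text{and}\qquad\Delta^{20T+40}\le n .\]
For every randomized $kT$-round \LOCAL{} algorithm, there is an $n$-node tree of maximum degree $\Delta$, with identifiers $1,\dots,n$, on which it finds a distance-$k$ coloring with $\lfloor C\Delta^k\rfloor$ colors with probability at most $2\exp(-n^{1/10})$. This holds even with shared randomness.
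\end{theorem}

\begin{proof}
For $k=1$, take $D=2$ and let $G=H$. For $k=2$, take $D=\Delta$ and let $G$ be the incidence tree of $H$, which has one \emph{hub} for each clique. In both cases $G$ is the $\Delta$-regular tree, and a distance-$k$ coloring of $G$ properly colors $H$.

Let $q=\lfloor C\Delta^k\rfloor$. Then $N\le q\le2CN$ and $\beta\le64\log^*\Delta$. Hence
\[L_*^5\le(C\log^*\Delta)^{111T^3\cdot1280\cdot4^T}\le(C\log^*\Delta)^{2^{22T}},\]
so \eqref{eq:standing} holds.

Fix the shared randomness. Give every vertex of $G$ private random bits and an independent uniform identifier from $[n]$. Nodes of $H$ number their ports by clique type. Hubs number theirs in the order of their neighbors' identifiers. Run the algorithm for $n$-node graphs, with output 1 if a view contains a repeated identifier.

This is a $T$-local coloring of $H$. Indeed, we can generate the identifier and bits of a hub as modular sums of independent uniform shares, one in the seed of each member. A hub within distance $2T$ of a node of $H$ has all its members within that distance.

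The color can be approximated in probability by functions of finitely many bits, so Theorem~\ref{thm:tree} applies. A given node of $H$ thus has a conflict with probability at least $1/(\Delta N)\ge n^{-1/10}$. This event is determined by the ball of radius $2T+3$ in $G$, which has at most $\Delta^{2T+4}\le n^{1/10}$ vertices. It does not depend on the leaves of that ball.

Take $\lceil n^{1/5}\rceil$ disjoint copies of the ball. Join them through leaves into one tree, and attach a path to reach $n$ nodes. With independent identifiers on the copies, all centers are free of conflicts with probability at most $\exp(-n^{1/10})$. These identifiers are distinct with probability at least $1/2$. Conditioning on this at most doubles the bound, and the unused identifiers go to the path. Finally, average over the shared randomness and fix the worst assignment of identifiers.
\end{proof}

\subsection{The matching upper bound}

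The algorithm below is that of Schneider and Wattenhofer~\cite{SW10}. We include its analysis because we need the exact number of rounds.

\begin{proposition}\label{prop:upper}
Let $k\in\{1,2\}$ and $\Delta\ge\log^3n$, and let $T\ge1$ satisfy $\log^{(T)}n\ge1$. Every graph of maximum degree $\Delta$ can be distance-$k$ colored with $20\Delta^k\log^{(T)}n$ colors in $kT$ \LOCAL{} rounds, with high probability.
\end{proposition}
\begin{proof}
Put $x_T=\lceil3\log n\rceil$ and $x_j=\lceil\log x_{j+1}\rceil+2$. By induction, $x_j\le8\log^{(T-j+1)}n$. Put $d_1=\Delta^k$ and $d_{j+1}=d_j/(2x_{j+1})$. Then $d_T=\omega(\log n)$.

Phase $j\in[T]$ uses a fresh palette of $\lceil2d_jx_j\rceil$ colors. Each uncolored node samples $x_j$ of them independently and sends them to distance $k$. It keeps a sampled color that no node with smaller identifier within distance $k$ has sampled, if there is one.

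Suppose every node has at most $d_j$ other uncolored nodes within distance $k$. Reveal the samples in order of identifiers. Each node then fails with conditional probability at most $2^{-x_j}$. For $j<T$ this is at most $1/(4x_{j+1})$. A Chernoff bound gives the invariant for $j+1$, except with probability $ne^{-d_{j+1}/6}$. In phase $T$, each node fails with probability at most $n^{-3}$. The palettes have total size at most $2d_1x_1+2d_1+T\le20\Delta^k\log^{(T)}n$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $k\in\{1,2\}$, $\log^3n\le\Delta\le n^{1/(60\log^*n)}$ and $1\le C\le\log n$. Randomized distance-$k$ coloring with $C\Delta^k$ colors requires
\[k\big(\log^*n-\log^*(C+\log^*n)\big)-O(1)\]
rounds, even on trees and with constant success probability. If $C\ge40$, then $k(\log^*n-\log^*C)+O(1)$ \LOCAL{} rounds suffice on all graphs, with high probability.
\end{corollary}
\begin{proof}
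Let $X=C+\log^*n$ and $T=\log^*n-\log^*X-c$, for a large absolute constant $c$. We may assume $T\ge1$. Then $\Delta^{20T+40}\le n$. Also, $(C\log^*\Delta)^{2^{22T}}\le X^{2^{23X}}$, and this number has $\log^*$ at most $\log^*X+O(1)$. Changing the base of the logarithms changes $\log^*$ by $O(1)$, and $\log^*\Delta\ge\log^*n-1$. So $\ln^{(T)}\Delta$ has $\log^*$ at least $\log^*X+c-O(1)$, and Theorem~\ref{thm:main} applies.

For the upper bound, use Proposition~\ref{prop:upper} with the least $T\ge1$ such that $\log^{(T)}n\le C/20$.
\end{proof}

In some cases no additive constant remains. Fix $T\ge2$, let $n$ be large, and let $2^{\sqrt{\log n}}\le\Delta\le n^{1/(20T+40)}$. Then vertex coloring with $20\Delta\log^{(T)}n$ colors takes exactly $T$ rounds. Indeed, $\ln^{(T-1)}\Delta$ exceeds every fixed power of $\log^{(T)}n\cdot\log^*n$, so Theorem~\ref{thm:main} excludes $T-1$ rounds.

\begin{table}[ht]
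\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Palette factor & Vertex coloring, $C\Delta$ colors & Distance 2, $C\Delta^2$ colors\\\hline
constant $C\ge1$ & at least $(1-o(1))\log^*n$ & at least $(2-o(1))\log^*n$\\\hline
constant $C\ge40$ & $(1\pm o(1))\log^*n$ & $(2\pm o(1))\log^*n$\\\hline
$\log^*n\le C\le\log n$ & $\log^*n-\log^*C\pm O(1)$ & $2(\log^*n-\log^*C)\pm O(1)$\\\hline
\end{tabular}
\caption{Randomized \LOCAL{} complexity for $\log^3n\le\Delta\le n^{1/(60\log^*n)}$. The lower bounds also apply to \CONGEST.}
\label{tab:summary}
\end{table}

\section{Conclusions}

In the range of degrees of Table~\ref{tab:summary}, trying many random colors at once is an optimal way to color at distance 1 and at distance 2. Neither unbounded messages nor coordination by common neighbors improves the leading term.

Three questions remain. For constant $C\ge40$, our bounds differ by an additive $O(\log^*\log^*n)$. For $\Delta=n^{\Omega(1)}$, trees are too shallow to give a superconstant bound. Finally, the proof needs every node to lie in many cliques. It therefore says nothing about edge coloring, where each edge lies in only two.

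\end{document}
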